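# Learning Peer Influence Probabilities: The Full Regret–Estimation Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that chooses which peer recommendations to display wants both to trigger adoptions and to learn the influence probability of every edge. Faruk, Shahverdikondori and Zheleva modeled this as a linear bandit in which $k$ of $M$ edges with $d$-dimensional features are selected in each of $T$ rounds. For a fixed action set, they found the exponents of $T$ in the trade-off between regret and root mean squared error (RMSE). We determine the worst-case Pareto frontier up to universal constants for all $d$, $k$, $M$ and $T$. For $k\le M/2$, the frontier is $\mathrm{RMSE}\asymp\min\{1,\sqrt{d/\mathrm{Regret}}\}$, and it begins at regret of order

$$\min\Big\{kT,\;k+\sqrt{dkT\,\min\big\{d,\log\tfrac{eM}{\max\{d,k\}}\big\}}\Big\}.$$

We also give the matching formulas for $k>M/2$. In particular, we settle the minimax regret of top-$k$ linear semi-bandits with a fixed action set.

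## 1 Introduction

Whether a user acts on a friend's recommendation depends on both people and on the item. A platform can measure these probabilities by deciding which recommendations to show. Showing promising ones earns reward, but an accurate picture of the network also requires showing unpromising ones.

Faruk, Shahverdikondori and Zheleva [1] formalized this conflict. For a fixed action set and $\beta\in[\frac14,\frac12]$, their algorithm has regret $\tilde O(T^{2\beta})$ and RMSE $\tilde O(T^{-\beta})$, and they give a lower bound with the same exponents. They leave the dependence on the other parameters open (their Remark 4.3). On a large network this dependence matters, since their analysis allows order $MT^{2\beta}$ exploration rounds.

In this paper we close the gaps in all four parameters, including the logarithmic ones. Most of the work goes into locating the low-regret end of the frontier.

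**Key idea and highlights.**

- We prove a lower bound on the trade-off (Theorem 4.2) and match it at every feasible regret level (Theorem 5.3). All constants are universal, and $T$ need not be large.
- We determine the minimax regret for every $k$. When $M/k\ge2$ is constant, it is at most of order $k+\sqrt{dkT}$, whereas the general bound for linear semi-bandits is $\tilde O(dk+d\sqrt{kT})$ [2].
- We give an algorithm that rewards the determinant of an integer design. It controls the *total* uncertainty of each set of $k$ edges, which replaces $\log M$ by $\log(M/k)$.
- We show that the frontier changes form when more than half of the edges are selected.

## 2 Related Work

Simchi-Levi and Wang [3] established the inverse-square-root law between regret and estimation error in multi-armed bandits. Xie, Cao and Xu [4] extended it to combinatorial bandits at the level of rates in the horizon, and Shao and Fang [5] studied linear bandits with safety constraints. Ma, Cai and Wei [6] proved that, on the Euclidean ball with one action per round, root regret times confidence-interval length is of order $\sqrt d$. The shape $\sqrt{d/\mathrm{Regret}}$ is therefore expected. Our estimation lower bound, like theirs, charges information to regret. In contrast to these works, we treat arbitrary finite action sets and every $k$, and we find the range of feasible regret in all parameters.

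For regret alone, Takemura et al. [2] proved $\tilde O(d\sqrt{kT}+dk)$. Their matching lower bounds use $M=k2^d$ arms for the first term and changing features for the second. For $k=1$, the known bounds include $O(\sqrt{dT\log M})$ [7] and, recently, $O(d\sqrt T)$ [8, 9]. The refinement of $\log M$ to $\log(M/d)$ appears in Ito's work on adversarial contextual linear bandits [10], which also gives lower bounds. We do not claim these $k=1$ rates as new. Without features, the known bounds are $O(\sqrt{kMT})$ [11] and, for $k>M/2$, $O((M-k)\sqrt{T\log M})$ [12]. Our formula gives the sharp stochastic rate in all these cases and between them.

Several of our tools are borrowed. Log-determinant regularization was used for bandits in [13], and gap-aware designs in [14]. The exchange argument comes from the analysis of Fedorov's method [15]. Comparing true and estimated gaps across epochs follows [16, 17]. Proposition 5.2 uses the Bayesian method of [18, 19] with a Tsallis potential tuned as in [10, 20].

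## 3 Problem Description

We use the fixed-action model of [1]. Let $2\le d\le M$, $1\le k<M$ and $T\ge1$. The edges, or arms, have known features $\mathcal A=(X_1,\dots,X_M)$ spanning $\mathbb R^d$, with repetitions allowed. Arm $i$ has influence probability $\mu_i=X_i^\top\theta^*\in[0,1]$ for an unknown $\theta^*$. In round $t$ a policy selects a set $S_t$ of $k$ distinct arms and observes an independent $\mathrm{Bernoulli}(\mu_i)$ reward $r_{t,i}$ for each $i\in S_t$. After $T$ rounds it outputs $\hat\theta_T$.

Let $\mathcal E$ be the class of all such instances. By John's theorem, a change of basis depending only on $\mathcal A$ gives $\|X_i\|_2\le1$ and $\|\theta^*\|_2\le\sqrt d$. Thus $\mathcal E$ is the class of [1] with these norm bounds. We write $\mu(S)=\sum_{i\in S}\mu_i$, and likewise for other vectors.

**Regret.** With $G(S)=\max_{|S'|=k}\mu(S')-\mu(S)$, define

$$\mathrm{Regret}_T(\pi)=\sup_{\mathcal E}\ \mathbb E\sum_{t=1}^TG(S_t).$$

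**RMSE.** Define

$$\mathrm{RMSE}_T(\pi)=\sup_{\mathcal E}\ \mathbb E\sqrt{\frac1M\sum_{i=1}^M\big(X_i^\top\hat\theta_T-\mu_i\big)^2}.$$

**Problem 1.** *For every $(d,k,M,T)$, find the achievable pairs $(\mathrm{Regret}_T(\pi),\mathrm{RMSE}_T(\pi))$ up to universal constants.*

Throughout, $m=M-k$ and $\kappa=\min\{k,m\}$, so that $0\le G\le\kappa$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

## 4 Estimation–Regret Trade-Off

We first consider each objective alone. For regret, put

$$L=\min\Big\{d,\ \log\frac{eM}{\max\{d,k\}}\Big\},\qquad
a=\begin{cases}\sqrt{dkL},&k\le M/2,\\ m\sqrt{\log(1+d/m)},&k>M/2.\end{cases}$$

We will show that the minimax regret is of order

$$R^*=\min\{\kappa T,\ \kappa+a\sqrt T\}.$$

For estimation, [1] uses a constrained $G$-optimal design, whose value is at least $d$ and can be larger. Because the RMSE averages over edges, uniform sampling is enough. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\{(X_i^\top\theta)_{i\le M}:\theta\in\mathbb R^d\}$. A vector in this subspace determines an estimate $\hat\theta$.

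**Lemma 4.1 (RMSE Upper Bound).** *Play $n$ independent uniformly random $k$-sets, and let $\tilde\mu_i$ be $M/(nk)$ times the total reward of arm $i$. Then $\Pi\tilde\mu$ has RMSE at most $\sqrt{3d/(nk)}$.*

The frontier is described by

$$\varepsilon(R)=\min\Big\{1,\ \sqrt{\frac d{kT}+\frac{m\min\{d,m\}}{MR}}\Big\}.$$

For $k\le M/2$ and $R\le kT$, we have $\varepsilon(R)\asymp\min\{1,\sqrt{d/R}\}$, because $m\ge M/2\ge d/2$.

**Theorem 4.2 (RMSE–Regret Trade-Off).** *For every $(d,k,M,T)$ and every policy $\pi$,*

$$\mathrm{Regret}_T(\pi)\gtrsim R^*\qquad\text{and}\qquad \mathrm{RMSE}_T(\pi)\gtrsim\varepsilon\big(\mathrm{Regret}_T(\pi)\big).$$

Appendix A contains the proofs.

**Remark 4.3 (Worst-case formulation).** Theorem 4.2 of [1] is phrased for a single instance. A policy that guesses that instance has no regret and no error on it, so the statement should be read in the worst-case sense of Section 3 of [1]. Our proof accordingly uses families of instances.

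## 5 Budgeted Design Framework

Given a budget $R\in[R^*,\kappa T]$, our policy first explores. It then starts a regret minimizer from scratch for the remaining rounds.

### 5.1 Budgeted Exploration

If $k\le M/2$, play $\lceil R/k\rceil$ uniform rounds and use the estimate of Lemma 4.1. If $k>M/2$ and $T<8$, do the same with all $T$ rounds.

If $k>M/2$ and $T\ge8$, let $n=\lceil R/(4m)\rceil$. For $2n$ rounds, alternate between two $k$-sets that together cover all arms. Let $\bar r_i$ be the mean of the first $n$ rewards of arm $i$. Suppose that in the remaining $T'=T-2n$ rounds arm $i$ is played $T_i$ times, with total reward $s_i$. The estimate is $\Pi\tilde\mu$, where

$$\tilde\mu_i=\big(s_i+(T'-T_i)\bar r_i\big)/T'.\tag{1}$$

In all cases, if $\varepsilon(R)=1$ we output $\hat\theta_T=0$ instead.

### 5.2 Design-guided Exploitation

The regret minimizer works in epochs. Each epoch has a set $B$ of contested arms, of which $\kappa$ are played per round. All arms of $B^c$ are played in every round. If $k\le M/2$, then $B=[M]$. Otherwise $B$ consists of the $2m$ arms with the lowest current estimates. Put

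$$d'=\min\{d,|B|\},\qquad\Lambda=\min\{d',\log(e|B|/\kappa)\}.$$

Determinants and inverses are taken on the span of the features involved.

**Algorithm 1.** Set $\hat\mu=0$ and $n_0=\lceil2d'/\kappa\rceil$. For $j=0,1,\dots$, until time runs out:

1. Set $n=n_j=2^jn_0$ and $\lambda=3\sqrt{n\kappa\Lambda/d'}$, and form $B$.
2. Among $N\in\{0,\dots,n\}^B$ with $\sum_iN_i=n\kappa$, maximize
$$\sum_{i\in B}N_i\hat\mu_i+\lambda\log\det V,\qquad V=\sum_{i\in B}N_iX_iX_i^\top.$$
3. List $N_i$ consecutive copies of each $i\in B$, and assign position $p$ to round $p\bmod n$. Play these $n$ sets, each together with $B^c$.
4. Using only this epoch's data, fit least squares separately on $B$ and on $B^c$. Replace $\hat\mu$ by the fitted values, clipped to $[0,1]$.

Step 2 has a finite optimum because $n\kappa\ge d'$. Step 3 never repeats an arm within a round because $N_i\le n$.

### 5.3 Guarantees

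Let $\bar a=\sqrt{dk\min\{d,\log(eM/k)\}}$ if $k\le M/2$, and let $\bar a=a$ otherwise.

**Proposition 5.1.** *Algorithm 1 has regret $O(\kappa+\bar a\sqrt T)$.*

We have $\bar a\le\sqrt2\,a$ unless $k\le M/2$ and $kM<d^2$. Indeed, $kM\ge d^2$ gives $M/k\le(M/d)^2$. In the exceptional regime, $k<d$ and $L=\log(eM/d)$, and we exploit with the following policy instead.

**Proposition 5.2.** *If $k\le d$, some policy has regret at most $8\sqrt{dkT\log(eM/d)}$.*

**Theorem 5.3 (Achievability of the Pareto Frontier).** *For every $(d,k,M,T)$ and every $R\in[R^*,\kappa T]$, the policy $\pi_R$ described above satisfies*

$$\mathrm{Regret}_T(\pi_R)\lesssim R\qquad\text{and}\qquad\mathrm{RMSE}_T(\pi_R)\lesssim\varepsilon(R).$$

**Proof Sketch.** Exploration costs $O(R)$ and gives error $O(\varepsilon(R))$. In Algorithm 1, optimality of the design bounds the total variance of any $k$-set in terms of its estimated gap. The next estimate of that set is then accurate up to a small fraction of the gap plus a common noise term. Errors contract from one epoch to the next, so no union bound over time is needed. ∎

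For fixed $d,k,M$, taking $R$ of order $T^{2\beta}$ recovers the rates of [1] without logarithms. For $k\le M/2$ and regret at least $d$, the optimal product $\mathrm{Regret}\cdot\mathrm{RMSE}^2$ is of order $d$. Tracking the parameters in the proof in [1] gives $\tilde O(dkM)$ from its exploration term.

## 6 Conclusion and Future Work

Theorems 4.2 and 5.3 solve Problem 1. The results are theoretical and concern fixed action sets, so the frontier for changing pools remains open. We also make no claim about running time. The analysis of Algorithm 1 needs only a nonsingular design that no single exchange improves, but the policy of Proposition 5.2 comes from a minimax theorem. An efficient replacement for it would be useful.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

For every $w\in[0,1]^M$ with $\sum_iw_i=k$, dependent rounding [21] gives a random $k$-set $S$ with

$$\mathbb P(i\in S)=w_i,\qquad\mathbb P(i,j\in S)\le w_iw_j\quad(i\ne j).\tag{2}$$

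A uniform $k$-set satisfies (2) with $w_i=k/M$.

Under (2), the covariance matrix $\Sigma$ of the indicator vector of $S$ has zero row sums and nonpositive off-diagonal entries. So for $c\in\mathbb R^M$,

$$c^\top\Sigma c=\sum_{i<j}|\Sigma_{ij}|(c_i-c_j)^2\le2\sum_i\Sigma_{ii}c_i^2\le2\sum_iw_ic_i^2.$$

Each reward has variance at most $\frac14$, so the law of total variance gives

$$\mathrm{Var}\Big(\sum_{i\in S}c_ir_i\Big)\le3\sum_iw_ic_i^2.\tag{3}$$

In the lemma, $\tilde\mu$ is unbiased, and by (3) its variance along any unit vector is at most $3M/(nk)$. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\Pi\tilde\mu-\mu\|^2\le3dM/(nk)$. Divide by $M$ and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 4.2

Fix $\pi$ and write $R=\mathrm{Regret}_T(\pi)$. All means below lie in $[\frac14,\frac34]$, where the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le6(p-p')^2$.

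Each family of mean vectors below lies in an affine space of dimension at most $d-1$, and hence in a $d$-dimensional subspace of $\mathbb R^M$. The rows of a basis matrix of that subspace form one action set that realizes the whole family.

We start with a form of Assouad's argument.

**Lemma A.1.** *Take $g\le d-1$ disjoint cells of $h$ arms each. For $\sigma\in\{\pm1\}^g$, let the arms of cell $c$ have mean $\nu+\delta\sigma_c$, and let the other means be fixed. Suppose that for every $\sigma$ the expected total number of plays in cells is at most $Q$, and that $\delta^2\le g/(48Q)$. Let $f_i\in[0,1]$ be any statistics. Then the average of $\mathbb E_\sigma|f_i-\mathbf 1\{\mu_i>\nu\}|$ over $\sigma$ and over cell arms $i$ is at least $\frac14$.*

*Proof.* Let $\sigma^c$ be $\sigma$ with entry $c$ flipped. By the chain rule, the average of $\mathrm{KL}(P_\sigma\|P_{\sigma^c})$ over $(\sigma,c)$ is at most $24\delta^2Q/g\le\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12$. Now apply $\mathbb E_P(1-f)+\mathbb E_{P'}f\ge1-\mathrm{TV}(P,P')$ to each pair. ∎

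**Step 1: a basic regret bound.** Take $g=\min\{d-1,\kappa\}$, $h=\lfloor\kappa/g\rfloor$ and $\nu=\frac12$. Outside the cells, use $gh$ arms of mean $\frac12$, $k-gh$ arms of mean $\frac34$, and $m-gh$ arms of mean $\frac14$. At most $k$ means exceed $\frac12$ and at most $m$ are below it, so

$$G(S)=\sum_{i\notin S}(\mu_i-\tfrac12)_++\sum_{i\in S}(\tfrac12-\mu_i)_+.$$

Let $f_i$ be the fraction of rounds in which $i$ is played. Lemma A.1 with $Q=ghT$ and $\delta=(48hT)^{-1/2}$ gives $R\ge\delta ghT/4$.

Alternatively, take $\delta=\frac14$. Since $S_1$ is independent of $\sigma$, the first round alone costs at least $gh/8$ on average. As $gh\ge\kappa/2$, the two bounds give

$$R\gtrsim\kappa+\sqrt{\kappa\min\{d,\kappa\}T}.\tag{4}$$

To obtain $R\gtrsim R^*$, it remains to prove $R\gtrsim\min\{\kappa T,a\sqrt T\}$.

**Step 2: regret for $k>M/2$.** If $d-1<64m$, then $a^2\le md\lesssim m\min\{d,m\}$ and (4) suffices.

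Otherwise, form $m$ groups of $N=\lfloor(d-1)/m\rfloor\ge64$ arms. Choose one bad arm in each group, uniformly and independently. Bad arms have mean $\frac12-\Delta$ and all other arms have mean $\frac12$. If $H$ bad arms are left out in a given round, that round costs $\Delta(m-H)$.

Let $P$ be the joint law of the bad arms and the history. Let $P_0$ be the joint law when all rewards have mean $\frac12$. Then $\mathrm{KL}(P\|P_0)\le6\Delta^2mT$.

Under $P_0$ the history is independent of the bad arms. If $m_c$ arms of group $c$ are left out, the conditional mean of $N^H$ is at most $\prod_c(1+m_c)\le e^m$. The Donsker–Varadhan inequality therefore gives

$$(\log N)\,\mathbb E_PH\le m+6\Delta^2mT.$$

Take $\Delta=\min\{\frac14,\sqrt{(\log N)/(24T)}\}$. Since $\log N\ge4$, we get $\mathbb E_PH\le m/2$. Thus $R\ge\Delta mT/2\gtrsim\min\{mT,a\sqrt T\}$.

**Step 3: regret for $k\le M/2$.** We use nearly orthogonal features.

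**Lemma A.2.** *Let $v_1,\dots,v_N\in\mathbb R^D$ be unit vectors with $\langle v_i,v_j\rangle^2\le4/q$ for $i\ne j$, where $q\ge16$ and $N\ge128q$. Let $g\le k$ and $b$ be positive integers with $\min\{g,b\}=1$, $gbD\le d-1$ and $kN^b\le M$. Then*

$$R\gtrsim\min\Big\{kT,\ \sqrt{kT\cdot gbq\cdot b\log(N/q)}\Big\}.$$

*Proof.* Let $h=\lfloor k/g\rfloor$ and $n=hT$, so that $kT/2\le gn\le kT$. Put

$$\Gamma=\log\frac N{8q}\ge4\log2,\qquad\Delta=\min\Big\{\frac1{4b},\sqrt{\frac{q\Gamma}{792n}}\Big\}.$$

For each $\gamma\in[g]$ and $y\in[N]^b$, create $h$ arms of type $(\gamma,y)$. Given a hidden array $J\in[N]^{g\times b}$, their mean is

$$\frac12+\Delta\sum_{s=1}^b\langle v_{y_s},v_{J_{\gamma s}}\rangle.$$

Add $k-gh$ arms of mean $\frac34$. This uses at most $kN^b\le M$ arms. Give the remaining arms mean $\frac14$.

Say that a play of type $(\gamma,y)$ *visits* each cell $c=(\gamma,s)$ with *label* $y_s$. Let $H_c$ count the visits to $c$ with label $J_c$. We claim that

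$$H_c\le n\qquad\text{and}\qquad\sum_tG(S_t)\ge\frac\Delta2\sum_c(n-H_c).\tag{5}$$

Distinct vectors $v_i$ have inner product at most $\frac12$. If $b=1$, the optimal set consists of the $gh$ correctly labeled arms and the $k-gh$ added arms, and omitting any of them costs at least $\Delta/2$. If $g=1$, there are $h=k$ arms of mean $\frac12+b\Delta$, and a play loses at least $\Delta/2$ for each cell that it does not visit with the correct label. This proves (5).

Fix a cell $c$ and the other entries of $J$. Let $P_j$ be the law when $J_c=j$. Let $P_0$ be the law when the term of cell $c$ is deleted from the means. Reveal the rewards of each round one at a time, after $S_t$ has been chosen.

Let $E_j$ be the event that more than $n/q$ of the first $8n$ visits to $c$ have label $j$. At most $8q$ of these events can hold together, so $\frac1N\sum_jP_0(E_j)\le e^{-\Gamma}$.

Stop just before the reward of the $(8n+1)$-st visit to $c$, or just before that of the $(\lfloor n/q\rfloor+1)$-st visit to $c$ with label $j$, or at the horizon, whichever comes first. The stopped history determines $E_j$. By the chain rule, the divergence of its law under $P_j$ from its law under $P_0$ is at most

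$$6\Delta^2\Big(\frac nq+8n\cdot\frac4q\Big)=\frac{198\Delta^2n}q\le\frac\Gamma4.$$

Data processing, joint convexity and the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ now give

$$\frac1N\sum_jP_j(E_j)\le\frac{\Gamma/4+\log2}\Gamma\le\frac12.$$

A uniformly random cell receives at most $kT/g\le2n$ visits on average, so it receives more than $8n$ with probability at most $\frac14$. For uniform $(J,c)$, we therefore have $H_c\le n/q\le n/2$ with probability at least $\frac14$. By (5), $R\ge\Delta gbn/16$. This is the claim, since $\Gamma\asymp\log(N/q)$. ∎

It now suffices to choose parameters with $gbq\gtrsim d$ and $b\log(N/q)\gtrsim L$.

*Case 1: $L\le2^{17}$.* If $d-1<2^{11}k$, use (4) directly. Otherwise take orthonormal vectors with $N=D=\lfloor(d-1)/k\rfloor$, $q=N/128$, $g=k$ and $b=1$.

In the remaining cases $L>2^{17}$. Put $K=M/k$. Then $d-1\ge2^{17}$, and both $K$ and $M/d$ are at least $e^{L-1}$.

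We use DeVore's vectors [22]. For a power of two $p$, take the indicator vectors in $\mathbb R^{p^2}$ of the graphs of the $p^3$ polynomials of degree at most two over $\mathbb F_p$, scaled by $p^{-1/2}$. Two such graphs share at most two points. So the inner product condition holds with $D=q=p^2$ and any $N\le p^3$.

*Case 2: $K^{2/3}\le d-1$.* Let $z=\max\{(d-1)/k,K^{2/3}\}$, and choose $p$ with $z/4<p^2\le z$. Take

$$b=1,\qquad g=\lfloor(d-1)/z\rfloor\in[1,k],\qquad N=\min\{\lfloor K\rfloor,p^3\}\ge K/8.$$

Then $(d-1)/8\le gq\le d-1$, and

$$\frac Nq\ge\frac K{8z}=\frac18\min\Big\{\frac M{d-1},K^{1/3}\Big\}\ge\frac18e^{(L-1)/3}.$$

Hence $N\ge128q$ and $\log(N/q)\gtrsim L$.

*Case 3: $K^{2/3}>d-1$.* For powers of two $p\in[128,\sqrt{d-1}]$, let $b(p)=\lceil(d-1)/(4p^2)\rceil$. Then $(d-1)/4\le b(p)p^2\le d-1$. The largest such $p$ has $b(p)=1$ and $p^3<K$. We may therefore choose the smallest $p$ in this range with $p^{3b(p)}\le K$.

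Take $g=1$, $b=b(p)$ and $N=p^3$, so that $N/q=p\ge128$. If $p=128$, then $b\gtrsim d\ge L$. Otherwise, minimality gives

$$L-1\le\log K<3b(p/2)\log(p/2)\le12\,b\log p.$$

This completes the proof that $R\gtrsim R^*$.

**Step 4: estimation error.** In Lemma A.1, let $f_i$ be $(X_i^\top\hat\theta_T-\nu+\delta)/(2\delta)$ clipped to $[0,1]$. The average absolute error on the $gh$ cell arms is then at least $\delta/2$. By Cauchy–Schwarz,

$$\mathrm{RMSE}_T(\pi)\ge\frac\delta2\sqrt{gh/M}.$$

We apply this twice, each time with $\delta=\min\{\frac18,\sqrt{g/(48Q)}\}$.

First take $g=d-1$, $h=\lfloor M/g\rfloor$ and $Q=kT$, with $\nu$ and all other means equal to $\frac12$. This gives $\mathrm{RMSE}_T(\pi)^2\gtrsim\min\{1,d/(kT)\}$.

Next take $g=\min\{d-1,m\}$, $h=\lfloor m/g\rfloor$ and $\nu=\frac38$. Outside the cells, give $k$ arms mean $\frac34$ and the rest mean $\frac14$. Every play in a cell costs at least $\frac14$, so $Q=4R$ is valid. This gives

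$$\mathrm{RMSE}_T(\pi)^2\gtrsim\frac mM\min\Big\{1,\frac{\min\{d,m\}}R\Big\}.$$

If $k\le M/2$, then $m/M\ge\frac12$. If $k>M/2$, then $\min\{d,m\}/R\lesssim1$ by (4). In both cases the two bounds combine to give $\mathrm{RMSE}_T(\pi)\gtrsim\varepsilon(R)$. ∎

### A.3 Proof of Proposition 5.1

We have $\Lambda\ge1$, $\lambda\ge3$ and $\sqrt{d'\kappa\Lambda}\le2\bar a$. For $k>M/2$, the last bound uses $\Lambda\le2$ and $\min\{x,2\}\le2\log(1+x)$.

In Steps 1 and 2 we fix an epoch and condition on its past. Let $\hat G(S)=\max_{|S'|=k}\hat\mu(S')-\hat\mu(S)$. For $i\in B$, let $\ell_i=X_i^\top V^{-1}X_i$, so that $\sum_iN_i\ell_i\le d'$. The letter $U$ always denotes a $\kappa$-subset of $B$.

**Step 1: the design.** Let $i\ne j$ satisfy $N_i\ge1$ and $N_j<n$. Moving one play from $i$ to $j$ multiplies $\det V$ by $(1-\ell_i)(1+\ell_j)+(X_i^\top V^{-1}X_j)^2$. So if $\ell_i\le\frac12$, optimality gives

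$$\hat\mu_j+\lambda\log(1+\ell_j)\le\hat\mu_i-\lambda\log(1-\ell_i).\tag{6}$$

Some played arm has $\ell_i\le d'/(n\kappa)\le\frac12$. Using it in (6) shows that every $j$ with $N_j<n$ has $1+\ell_j\le2e^{1/3}<3$. It follows that every pair $i,j$ as above satisfies

$$\hat\mu_j+\tfrac\lambda2\ell_j\le\hat\mu_i+3\lambda\ell_i.\tag{7}$$

For $\ell_i\le\frac12$, this follows from (6), since $\log(1+x)\ge x/2$ on $[0,2]$ and $-\log(1-x)\le2x$ on $[0,\frac12]$. For $\ell_i>\frac12$, the left side is at most $1+\lambda\le3\lambda\ell_i$.

Given $U$, we have $\sum_{j\in U}(n-N_j)=\sum_{i\in B\setminus U}N_i$. Pair the missing plays in $U$ with the plays in $B\setminus U$, and sum (7) over the pairs. Adding $\sum_{j\in U}N_j(\hat\mu_j+\frac\lambda2\ell_j)$ to both sides gives

$$n\hat\mu(U)+\frac{\lambda n}2\ell(U)\le\sum_{i\in B}N_i\hat\mu_i+3\lambda d'.$$

Some $\hat\mu$-optimal $k$-set has the form $U\cup B^c$, and so does every played set. Therefore

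$$\sum_{t\in\text{epoch}}\hat G(S_t)\le3\lambda d',\qquad\ell(U)\le\frac2\lambda\Big(\hat G(U\cup B^c)+\frac{3\lambda d'}n\Big).\tag{8}$$

**Step 2: the new estimate.** Let $\xi$ be the new estimate minus $\mu$. We construct $Z\ge0$ with $\mathbb EZ\lesssim\bar a/\sqrt n$ such that

$$|\xi(S)-\xi(B^c)|\le\hat G(S)/16+Z\quad\text{for every $k$-set }S.\tag{9}$$

We use the standard bound $\mathbb Ee^{\zeta^2}\le(1-2v)^{-1/2}$ for a centered sub-Gaussian $\zeta$ with variance proxy $v<\frac12$.

For $i\in B$, the unclipped error is a combination of independent centered rewards whose squared coefficients sum to $\ell_i$. By Hoeffding's lemma it has variance proxy $\ell_i/4$. Clipping only reduces its absolute value. So $\zeta_i=\xi_i/\sqrt{\ell_i}$, with $0/0=0$, satisfies $\mathbb Ee^{\zeta_i^2}\le\sqrt2$.

Let $W=\max_U\sum_{i\in U}\zeta_i^2$. Convexity gives $e^{W/\kappa}\le\kappa^{-1}\sum_{i\in B}e^{\zeta_i^2}$, so $\mathbb EW\le\kappa\log(e|B|/\kappa)$. Also $\zeta_i^2\le\|\hat\theta-\theta^*\|_V^2$ for the least squares fit $\hat\theta$ on $B$, and the right side has mean at most $d'/4$. Hence $\mathbb EW\le\kappa\Lambda$.

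By Cauchy–Schwarz, (8) and $\sqrt{xy}\le x/16+4y$,

$$\sum_{i\in U}|\xi_i|\le\sqrt{W\ell(U)}\le\frac{\hat G(U\cup B^c)}{16}+Z_1,\qquad Z_1=\frac{3\lambda d'}{16n}+\frac{8W}\lambda.\tag{10}$$

Here $\mathbb EZ_1\le4\sqrt{d'\kappa\Lambda/n}$. This proves (9) for $k\le M/2$.

Now let $k>M/2$. Split $B$ into its lower half $B_0$ and upper half $B_1$ according to $\hat\mu$. Given $S$, form $U$ by completing $S\cap B_0$ with the best arms of $B_1$. Then $U\cup B^c$ maximizes $\hat\mu$ among $k$-sets whose intersection with $B_0$ is $S\cap B_0$. So $\hat G(U\cup B^c)\le\hat G(S)$. Moreover $S\cap B\subseteq U\cup B_1$ and $\hat G(B_1\cup B^c)=0$. Applying (10) to $U$ and to $B_1$ gives

$$\sum_{i\in S\cap B}|\xi_i|\le\hat G(S)/16+2Z_1.$$

For $i\in B^c$, the squared coefficients sum to $\rho_i/n$, where the leverage scores $\rho_i\in[0,1]$ sum to at most $d$. Thus $\mathbb Ee^{n\xi_i^2}\le(1-\rho_i/2)^{-1/2}\le1+\rho_i$. For $F\subseteq B^c$ with $|F|\le m$, convexity gives

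$$\exp\Big(\frac nm\sum_{i\in F}\xi_i^2\Big)\le1+\frac1m\sum_{i\in B^c}\big(e^{n\xi_i^2}-1\big).$$

The right side does not depend on $F$ and has mean at most $1+d/m$. By Jensen and Cauchy–Schwarz, $Z_2=\max_F\sum_{i\in F}|\xi_i|$ has mean at most $m\sqrt{\log(1+d/m)/n}$.

Finally, $\xi(S)-\xi(B^c)=\xi(S\cap B)-\xi(B^c\setminus S)$ and $|B^c\setminus S|\le m$. So (9) holds with $Z=2Z_1+Z_2$.

**Step 3: contraction.** Let $S^*$ be an optimal set and let $\hat G_j$ be the estimated gap used in epoch $j$. Define

$$\eta_j=\max_S\big\{|\hat G_j(S)-G(S)|-G(S)/2\big\}\ge0.$$

Then $\hat G_j\le\frac32G+\eta_j$, $G\le2\hat G_j+2\eta_j$ and $\eta_0\le\kappa$. Applying (9) to $S$ and $S^*$ gives

$$|\xi(S)-\xi(S^*)|\le\tfrac3{32}G(S)+z,\qquad z=\eta_j/8+2Z.$$

Consequently $\hat G_{j+1}(S^*)=\max_S\{\xi(S)-\xi(S^*)-G(S)\}$ lies in $[0,z]$. Since

$$\hat G_{j+1}(S)-G(S)=\hat G_{j+1}(S^*)-\big(\xi(S)-\xi(S^*)\big),$$

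we obtain $\eta_{j+1}\le2z=\eta_j/4+4Z$. So $u_j=n_j\mathbb E\eta_j$ satisfies

$$u_{j+1}\le u_j/2+O(\bar a\sqrt{n_j}).$$

By (8), epoch $j$ has expected regret at most $6\lambda d'+2u_j=O(\bar a\sqrt{n_j})+2u_j$. Truncating the last epoch only lowers its regret.

If $T\ge n_0$, every epoch that starts has $n_j\le2T$, and summing gives regret $O(\kappa n_0+\bar a\sqrt T)$. Here $\kappa n_0\le\kappa+2d'$ and $d'\le\sqrt{d'\kappa T}\le2\bar a\sqrt T$.

If $T<n_0$, then $\kappa T<2d'$, and the regret is at most $\kappa T\le\sqrt{2d'\kappa T}\lesssim\bar a\sqrt T$. ∎

### A.4 Proof of Proposition 5.2

For fixed $\mathcal A$ there are finitely many deterministic selection rules. By Sion's minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on $\theta^*$, using a policy that knows the prior.

Fix an optimal set $S^*(\theta^*)$ and let $Y_i=\mathbf 1\{i\in S^*\}$. In each round let $w_i$ be the posterior mean of $Y_i$, and draw $S_t$ as in (2).

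Condition on the past, and let $w_i'$ be the posterior mean after the round. Arms with $w_i=0$ contribute nothing and can be dropped. Put

$$V=\sum_iw_iX_iX_i^\top,\qquad\ell_i=X_i^\top V^{-1}X_i,\qquad y_i=X_i^\top V^{-1}\sum_{j\in S_t}X_jr_{t,j}.$$

Given $\theta^*$, the variable $y_i$ has mean $\mu_i$ and, by (3), second moment at most $1+3\ell_i$. Since $y_i$ is observed, the regret of the round is

$$\sum_i\mathbb E[(Y_i-w_i)\mu_i]=\sum_i\mathbb E[(Y_i-w_i)y_i]=\sum_i\mathbb E[(w_i'-w_i)y_i].\tag{11}$$

For the same reason, with $\rho_i=w_i(1+3\ell_i)/4$,

$$\mathbb E\Big[\big(\sqrt{w_i'}+\sqrt{w_i}\big)^2y_i^2\Big]\le2\,\mathbb E[(Y_i+w_i)y_i^2]\le16\rho_i.$$

We have $w_i\ell_i\le1$, $\sum_iw_i\ell_i\le d$ and $k\le d$. Hence $\rho_i\le1$ and $\sum_i\rho_i\le d$. For $\alpha\in(0,\frac12]$, Hölder's inequality gives

$$\sum_i\rho_iw_i^\alpha\le\sum_i\rho_i^{1-\alpha}w_i^\alpha\le d^{1-\alpha}k^\alpha.$$

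Let $\Phi(w)=\alpha^{-1}\sum_iw_i^{1-\alpha}$, which lies in $[0,M^\alpha k^{1-\alpha}/\alpha]$. For $z\ge0$, the weighted AM–GM inequality gives

$$z^{1-\alpha}\le(1-2\alpha)z+2\alpha\sqrt z=\alpha+(1-\alpha)z-\alpha(\sqrt z-1)^2.$$

Taking $z=w_i'/w_i$, which has mean one, yields

$$\sum_iw_i^{-\alpha}\,\mathbb E\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2\le\Phi(w)-\mathbb E\Phi(w').$$

Factor $w_i'-w_i$ as a difference of squares and apply Cauchy–Schwarz. This bounds (11) by $4\sqrt{d^{1-\alpha}k^\alpha(\Phi(w)-\mathbb E\Phi(w'))}$.

Summing over rounds, applying Cauchy–Schwarz again and telescoping $\Phi$ gives Bayesian regret at most $4\sqrt{dkT(M/d)^\alpha/\alpha}$. Take $\alpha=1/(2\log(eM/d))$, so that $(M/d)^\alpha\le\sqrt e<2$. ∎

### A.5 Proof of Theorem 5.3

Propositions 5.1 and 5.2, together with the trivial bound $\kappa T$, show that exploitation costs $O(R^*)$. Note also that $R\ge R^*\ge\kappa$. If $\varepsilon(R)=1$, the output $0$ has RMSE at most $1$, so the error bounds below are needed only when $\varepsilon(R)<1$.

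If $k\le M/2$, exploration takes $\lceil R/k\rceil\le T$ rounds and costs at most $R+k\le2R$. Lemma 4.1 gives RMSE at most $\sqrt{3d/R}\lesssim\varepsilon(R)$.

If $k>M/2$ and $T<8$, the regret is at most $8m\le8R$, and the RMSE is at most $\sqrt{3d/(kT)}\lesssim\varepsilon(R)$.

If $k>M/2$ and $T\ge8$, exploration costs at most $2nm\le3R$. Also $n\le T/4+1$, so $T'\ge T/4$. By (1),

$$\tilde\mu_i-\mu_i=\frac1{T'}\sum_{t>2n}\mathbf 1\{i\in S_t\}(r_{t,i}-\mu_i)+\Big(1-\frac{T_i}{T'}\Big)(\bar r_i-\mu_i).$$

As a vector, the first term is an average of martingale differences with conditional covariance at most $I/4$. The exploitation run is independent of $\bar r$. Given that run, the second term therefore has independent centered coordinates. Hence

$$\mathbb E\|\Pi\tilde\mu-\mu\|^2\le\frac d{4T'}+\frac1{4n}\,\mathbb E\sum_i\Pi_{ii}\Big(1-\frac{T_i}{T'}\Big)^2.$$

The numbers $\Pi_{ii}$ and $1-T_i/T'$ lie in $[0,1]$ and sum to $d$ and $m$ respectively. So the last sum is at most $\min\{d,m\}$, and

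$$\frac1M\,\mathbb E\|\Pi\tilde\mu-\mu\|^2\le\frac d{MT}+\frac{m\min\{d,m\}}{MR}\le\varepsilon(R)^2.$$

Jensen's inequality finishes the proof. ∎
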